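# Short proofs of two results on affine bounds for choice network revenue management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Talluri proved two central results on the affine relaxation of choice network revenue management under the multinomial logit (MNL) model. Finding a violated constraint of the relaxation is NP-complete, even with one customer segment. Nevertheless, when the segments have disjoint consideration sets, a weakened relaxation has a compact linear programming formulation, and its value lies between the affine bound and that of the choice deterministic linear program ($CDLP$). We give simpler proofs of both results. The first is a direct reduction from Clique. It gives strong NP-completeness with equal fares, equal preference weights and at most two resources per product. The second uses linear programming duality once, together with an explicit random offer set. It treats all segments together and needs no total unimodularity. As in the original, the compact formulation presumes positive weights and that every product uses a resource.

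## 1 Introduction

A firm that sells products built from shared, perishable resources has to decide in each period which products to display. The dynamic program for this decision has too many states to solve, so one works with upper bounds on its value. Two standard bounds are $CDLP$, due to Gallego, Iyengar, Phillips, and Dubey [1] and Liu and van Ryzin [9], and the tighter affine relaxation $AF$ of Zhang and Adelman [15].

Kunnumkal and Talluri [6] ask how much of the advantage of $AF$ can be obtained efficiently under MNL choice. Their answer has a negative half and a positive half, and we reprove both.

1. Separating the constraints of $AF$ is NP-complete for a single MNL segment ([6, Proposition 2]). We reduce from Clique by completing a square. The proof gives hardness in the strong sense, even if all fares are equal, all weights are equal, and no product uses more than two resources.

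2. For MNL segments with disjoint consideration sets, the weak affine relaxation lies between $AF$ and $CDLP$ and equals a linear program of polynomial size ([6, Propositions 3 and 4, §6.3 and §8.1]). We obtain all of this from one argument, for any number of segments. For the compact formulation we keep the conventions implicit in [6]: weights are positive and each product uses at least one resource.

The only outside results used in the proofs are linear programming duality and the NP-completeness of Clique.

In §2 we discuss earlier proofs and the ideas we borrow. §3 fixes the model and §4 defines the two standard bounds. We prove the hardness result in §5 and the result on the weak affine relaxation in §6. §7 summarizes what has been simplified.

## 2 Literature review

The closest work is Kunnumkal and Talluri [6], later published in revised form as [7]. Our statement numbers and comparisons refer to [6]. Their hardness proof starts from the maximum edge biclique problem, whose NP-completeness is a separate theorem of Peeters [11].

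When each product has a resource of its own, separation becomes assortment optimization with product costs. Kunnumkal, Rusmevichientong, and Topaloglu [5] show that this problem is NP-hard; see the account in Leitner, Lodi, Roberti, and Sole [8]. Tuning a logit objective to peak at a prescribed size is a familiar device in reductions from Partition, as in Rusmevichientong, Shmoys, Tong, and Topaloglu [12]. Such reductions give only weak NP-hardness, whereas the reduction in [6] uses small numbers. We keep the numbers small by combining that device with the standard encoding of Clique in which edges earn and vertices cost. This encoding is known, for example, from the set-union knapsack problem of Goldschmidt, Nehme, and Yu [3].

On the positive side, the normalized constraint (7) and the pointwise inequalities (8) below come from the proof of [6, Proposition 4]. The decomposition of $CDLP$ over disjoint segments is in Meissner, Strauss, and Talluri [10]. Vossen and Zhang [14] reduce $AF$ to a smaller program and interpret it probabilistically. Recovering nested offer sets from MNL sales rates is due to Gallego, Ratliff, and Shebalov [2] and Topaloglu [13], and we reprove it in Lemma 1. Our observation is that these nested sets also minimize, for all resources simultaneously, the extra capacity that the weak affine relaxation charges. The compact formulation follows directly from this.

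## 3 Problem formulation

There are finite sets $\mathcal I$ of resources and $\mathcal J$ of products, and periods $t=1,\dots,\tau$. Resource $i$ starts with integer capacity $r_i^1\ge0$, and $\mathcal R=\prod_i\{0,\dots,r_i^1\}$. Product $j$ has fare $f_j\ge 0$ and uses one unit of each resource in $\mathcal I_j$. Put
$$
\mathcal J_i=\{j: i\in\mathcal I_j\},\qquad \mathcal I_S=\bigcup_{j\in S}\mathcal I_j .
$$
An offer set $S\subseteq\mathcal J$ is *available* at $\boldsymbol r\in\mathcal R$ if $r_i\ge\mathbb 1_{[i\in\mathcal I_S]}$ for all $i$.

At most one customer arrives per period. A customer of segment $l\in\mathcal L$ arrives with probability $\lambda_l>0$, where $\lambda=\sum_l\lambda_l\le1$. Segment $l$ considers the products in $\mathcal C_l$, and these sets are pairwise disjoint throughout. Product $j\in\mathcal C_l$ has preference weight $w_j$. The MNL probabilities of no purchase and of a purchase of $j$ are
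$$
P_0^l(S)=\frac1{1+\sum_{j\in S\cap\mathcal C_l}w_j},\qquad P_j^l(S)=w_j\,\mathbb 1_{[j\in S]}\,P_0^l(S)\quad (j\in\mathcal C_l).
$$
Expected revenue and expected consumption are given by
$$
R^l(S)=\sum_{j\in\mathcal C_l}f_jP_j^l(S),\qquad Q_i^l(S)=\sum_{j\in\mathcal J_i\cap\mathcal C_l}P_j^l(S),
$$
$$
\lambda R(S)=\sum_l\lambda_lR^l(S),\qquad \lambda Q_i(S)=\sum_l\lambda_lQ_i^l(S).
$$
Every function of $S$ with superscript $l$ depends only on $S\cap\mathcal C_l$.

We take $w_j>0$ and $\mathcal I_j\neq\emptyset$. Both conventions are implicit in the compact program of [6], which divides by $w_j$ and bounds the sales of $j$ through the resources of $j$. We need them only for the compact formulation.

## 4 Approximations and upper bounds

### 4.1 Choice deterministic linear program

The variables of $CDLP$ are the probabilities $h_{S,t}$ of offering $S$ in period $t$. We write $X_t$ for a random offer set with this distribution. Then
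$$
\begin{aligned}
V^{CDLP}=\max\quad&\sum_t\mathbb E\,\lambda R(X_t)\\
(CDLP)\ \text{ s.t.}\quad&\sum_{k\le t}\mathbb E\,\lambda Q_i(X_k)\le r_i^1\qquad\forall i,t.
\end{aligned}
$$

### 4.2 Affine relaxation

The affine relaxation minimizes $\theta_1+\sum_iV_{i,1}r_i^1$ over $\theta,V\ge0$, with $\theta_{\tau+1}=V_{i,\tau+1}=0$, subject to
$$
\theta_t-\theta_{t+1}+\sum_i(V_{i,t}-V_{i,t+1})\,r_i+\sum_i\lambda Q_i(S)\,V_{i,t+1}\ \ge\ \lambda R(S) \tag{1}
$$
for all $t$, all $\boldsymbol r\in\mathcal R$ and all $S$ available at $\boldsymbol r$. Its value is $V^{AF}$. Constraints (1) are the Bellman inequalities for the functions $\theta_t+\sum_iV_{i,t}r_i$. By backward induction, $V^{AF}$ is therefore an upper bound on the optimal expected revenue.

Put $\beta_t=\theta_t-\theta_{t+1}$ and $\gamma_{i,t}=V_{i,t}-V_{i,t+1}$. At the smallest capacity vector that makes $S$ available, (1) reads
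$$
\beta_t+\sum_{i\in\mathcal I_S}\gamma_{i,t}+\sum_i\lambda Q_i(S)\sum_{k>t}\gamma_{i,k}\ \ge\ \lambda R(S). \tag{2}
$$
The *separation problem* takes as input the network, rational model data, a period $t$, and rational values $\beta_t$ and $\gamma\ge0$. It asks whether some $S\subseteq\mathcal J$ violates (2). For one segment, multiplying (2) by $1+\sum_{j\in S}w_j$ gives inequality (13) of [6], so this is the problem in their Proposition 2.

## 5 Hardness of separation for MNL with a single segment

**Proposition 1.** *The separation problem for single-segment MNL is strongly NP-complete. This remains true if all fares are equal, all weights are equal, and each product uses at most two resources.*

*Proof*

A violating set is a certificate, so the problem is in NP. We reduce from Clique, which is NP-complete by Karp [4]: given a graph on $n$ vertices and an integer $2\le p\le n$, decide whether there are $p$ pairwise adjacent vertices.

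The resources are the vertices. The products are the ordered pairs $(a,b)$ of equal or adjacent vertices, and $(a,b)$ uses the resources in $\{a,b\}$. The single segment considers all products. Set
$$
t=\tau=1,\qquad\lambda=1,\qquad\beta_t=0,\qquad\gamma_{i,t}=1,\qquad f_j=2p,\qquad w_j=\frac1{p^2-1}.
$$
Consider an offer set $S$, and let $s=|S|$ and $v=|\mathcal I_S|$. Since $S\subseteq\mathcal I_S\times\mathcal I_S$, we have $s\le v^2$, and equality forces $\mathcal I_S$ to be a clique. The set $S$ violates (2) exactly when
$$
\frac{2ps}{p^2-1+s}>v. \tag{3}
$$

If $K$ is a clique of size $p$, then $S=K\times K$ satisfies (3), because $2p^3/(2p^2-1)>p$.

Conversely, let $S$ satisfy (3). Then $S\ne\emptyset$, so $v>0$. The left side of (3) increases with $s$. Replacing $s$ by $v^2$ gives $2pv>p^2-1+v^2$, that is,
$$
(v-p)^2<1 .
$$
Hence $v=p$, and (3) becomes $s>p^2-1$. Thus $s=v^2$, and $\mathcal I_S$ is a clique of size $p$.

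The instance has at most $n^2$ products, and all its numerators and denominators are at most $n^2$. The hardness therefore holds in the strong sense. □

## 6 Weak affine relaxation

### 6.1 The two formulations

Let $\mathcal L_i=\{l:\mathcal J_i\cap\mathcal C_l\ne\emptyset\}$ be the set of segments that use resource $i$. Define the shares
$$
\alpha_{i,l}=\frac{\lambda_l}{\sum_{m\in\mathcal L_i}\lambda_m}\quad(l\in\mathcal L_i),\qquad \alpha_{i,l}=0\quad(l\notin\mathcal L_i).
$$
The segment-based weak affine relaxation $swAR$ of [6] minimizes $\sum_{l,t}\beta_{l,t}+\sum_{i,t}\gamma_{i,t}r_i^1$ over free $\beta$ and $\gamma\ge0$, subject to
$$
\beta_{l,t}\ \ge\ -\sum_{i\in\mathcal I_S}\alpha_{i,l}\gamma_{i,t}-\sum_{j\in S}w_j\Big[\beta_{l,t}-\lambda_lf_j+\sum_{i\in\mathcal I_j}\Big(\alpha_{i,l}\gamma_{i,t}+\lambda_l\sum_{k>t}\gamma_{i,k}\Big)\Big] \tag{4}
$$
for all $l$, $t$ and $S\subseteq\mathcal C_l$. Its value is $V^{swAR}$. The maximum over $S$ of the right side of (4) is the quantity $\Pi^{swAR}_{l,t}$ of [6, §8.1]. With one segment, the program is their $wAR$.

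The compact formulation is
$$
V^{C}=\max_{x,y}\ \sum_t\sum_l\sum_{j\in\mathcal C_l}\lambda_lf_jx^l_{j,t}
$$
subject to, for all $i$ and $t$,
$$
\sum_{l\in\mathcal L_i}\Big[\lambda_l\sum_{k<t}\ \sum_{j\in\mathcal J_i\cap\mathcal C_l}x^l_{j,k}+\alpha_{i,l}\Big(\sum_{j\in\mathcal J_i\cap\mathcal C_l}x^l_{j,t}+y^l_{i,t}\Big)\Big]\le r_i^1, \tag{5}
$$
and, for all $l$ and $t$,
$$
x^l_{0,t}+\sum_{j\in\mathcal C_l}x^l_{j,t}=1,\qquad 0\le\frac{x^l_{j,t}}{w_j}\le y^l_{i,t}\le x^l_{0,t}\quad(j\in\mathcal C_l,\ i\in\mathcal I_j). \tag{6}
$$
It has $O\big(\tau(|\mathcal I|+|\mathcal L|+\sum_j|\mathcal I_j|)\big)$ variables and constraints. In the variables $x$ and $\rho^l_{i,t}=x^l_{0,t}-y^l_{i,t}$, it is the program $dswAR$ of [6], or $dwAR$ for one segment. Its linear programming dual is their compact program in $(\beta,\gamma,\pi)$.

### 6.2 Sales rates and random offer sets

The variable $y^l_{i,t}$ will stand for the expectation of
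$$
N_i^l(S)=\mathbb 1_{[i\in\mathcal I_{S\cap\mathcal C_l}]}\,P_0^l(S).
$$
This is the probability that a segment-$l$ customer is offered a product of $\mathcal C_l$ that uses resource $i$ and yet buys nothing.

**Lemma 1.** *Fix $l$ and $t$, and drop these indices from $x$ and $y$.*

*(a) For any random offer set $X$, the numbers $x_0=\mathbb EP_0^l(X)$, $x_j=\mathbb EP_j^l(X)$ and $y_i=\mathbb EN_i^l(X)$ satisfy (6).*

*(b) For any solution of (6), some random set $X\subseteq\mathcal C_l$ has $\mathbb EP_j^l(X)=x_j$ for all $j\in\mathcal C_l$ and $\mathbb EN_i^l(X)\le y_i$ for all $i\in\mathcal I_{\mathcal C_l}$.*

*Proof*

(a) The choice probabilities sum to one. For $j\in\mathcal C_l$ and $i\in\mathcal I_j$, multiply $0\le\mathbb 1_{[j\in X]}\le\mathbb 1_{[i\in\mathcal I_{X\cap\mathcal C_l}]}\le1$ by $P_0^l(X)$ and take expectations.

(b) Let $T(u)=\{j\in\mathcal C_l:u\le x_j/w_j\}$. Take $X=T(U)$, where $U$ has density $1/P_0^l(T(u))$ on $(0,x_0]$. This is a probability density, since
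$$
\int_0^{x_0}\Big(1+\sum_{j\in T(u)}w_j\Big)\,du=x_0+\sum_{j\in\mathcal C_l}w_j\frac{x_j}{w_j}=1 .
$$
The density cancels the factor $P_0^l$ in both $P_j^l$ and $N_i^l$. Hence
$$
\mathbb EP_j^l(X)=\int_0^{x_0}w_j\mathbb 1_{[j\in T(u)]}\,du=x_j,
$$
$$
\mathbb EN_i^l(X)=\int_0^{x_0}\mathbb 1_{[i\in\mathcal I_{T(u)}]}\,du=\max_{j\in\mathcal J_i\cap\mathcal C_l}\frac{x_j}{w_j}\le y_i .
$$
□

### 6.3 Comparison of the bounds

**Proposition 2.** *For the MNL model of §3, with any number of segments and disjoint consideration sets,*
$$
V^{AF}\ \le\ V^{swAR}\ =\ V^{C}\ \le\ V^{CDLP}.
$$

*Proof*

Put $a_i^l(S)=\alpha_{i,l}\big(Q_i^l(S)+N_i^l(S)\big)$ and $a_i(S)=\sum_la_i^l(S)$. Multiplying (4) by $P_0^l(S)>0$ and collecting terms gives the equivalent constraint
$$
\beta_{l,t}+\sum_ia_i^l(S)\,\gamma_{i,t}+\sum_i\lambda_lQ_i^l(S)\sum_{k>t}\gamma_{i,k}\ \ge\ \lambda_lR^l(S). \tag{7}
$$
Every $S\subseteq\mathcal J$ satisfies
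$$
\lambda Q_i(S)\ \le\ a_i(S)\ \le\ \mathbb 1_{[i\in\mathcal I_S]}. \tag{8}
$$
The left inequality holds because $\alpha_{i,l}\ge\lambda_l$ for $l\in\mathcal L_i$, and $Q_i^l=0$ for all other $l$. The right one holds because $Q_i^l(S)+N_i^l(S)\le\mathbb 1_{[i\in\mathcal I_S]}$ and $\sum_l\alpha_{i,l}\le1$.

(i) $V^{AF}\le V^{swAR}$.

Let $(\beta,\gamma)$ be feasible for $swAR$. Taking $S=\emptyset$ in (4) shows that $\beta\ge0$. Set
$$
\theta_t=\sum_{k\ge t}\sum_l\beta_{l,k},\qquad V_{i,t}=\sum_{k\ge t}\gamma_{i,k}.
$$
If $S$ is available at $\boldsymbol r$, then $a_i(S)\le r_i$ by (8). Since $\gamma\ge0$, summing (7) at the sets $S\cap\mathcal C_l$ over $l$ gives (1). So $(\theta,V)$ is feasible for $AF$, with the same objective value.

(ii) $V^{swAR}\le V^{CDLP}$.

Take the dual of $swAR$ with its constraints written as (7). The variable $\beta_{l,t}$ is free and has coefficient one in both the objective and (7). The multipliers for each pair $(l,t)$ therefore form a probability distribution on the subsets of $\mathcal C_l$.

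As the $\mathcal C_l$ are disjoint, any such distributions are those of the parts $X_t\cap\mathcal C_l$ of one random set $X_t$: draw the parts independently and take their union. The dual is thus
$$
\max\ \sum_t\mathbb E\,\lambda R(X_t)\quad\text{s.t.}\quad\sum_{k<t}\mathbb E\,\lambda Q_i(X_k)+\mathbb E\,a_i(X_t)\le r_i^1\quad\forall i,t. \tag{9}
$$
It is bounded, and $X_t=\emptyset$ is feasible, so its value is $V^{swAR}$ by strong duality. By the left inequality in (8), every feasible solution of (9) is feasible for $CDLP$, which has the same objective.

(iii) $V^{swAR}=V^C$.

Under the substitution $x^l_{j,t}=\mathbb EP_j^l(X_t)$ and $y^l_{i,t}=\mathbb EN_i^l(X_t)$, the objective of (9) becomes the compact objective and its constraints become (5). Lemma 1(a) supplies (6), so $V^{swAR}\le V^C$.

Conversely, let $(x,y)$ satisfy (5) and (6). Apply Lemma 1(b) to each pair $(l,t)$, and let $X_t$ be the union over $l$ of the resulting sets. Then $\mathbb EP_j^l(X_t)=x^l_{j,t}$ and $\mathbb EN_i^l(X_t)\le y^l_{i,t}$. The coefficients of $y$ in (5) are nonnegative, so these sets are feasible for (9), with the same objective value. Hence $V^C\le V^{swAR}$. □

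**Remark:** The proof never compares the demand parameters of different periods. It applies unchanged when $\lambda_l$ and $w_j$, and with them $\alpha_{i,l}$, depend on $t$. Part (iii) also shows that (9) has an optimal solution that uses at most $|\mathcal C_l|+1$ nested sets for segment $l$ in each period.

## 7 Contribution

The hardness proof starts from Clique itself, so the theorem of Peeters on edge bicliques is no longer needed. It also shows that separation is already hard with identical fares, identical weights and at most two resources per product. As in [6, Proposition 2], the statement concerns separation. We make no further claim about the complexity of computing the number $V^{AF}$.

For disjoint consideration sets, [6] derives the compact formulation in several stages. Separation is written as an integer program and shown to be totally unimodular. Its dual is then folded into the outer program, and a second dualization gives the sales-rate form. The bounds for several segments are proved separately, through the reduced form of $AF$ and two intermediate programs. Here the single dual (9) serves both purposes: inequality (8) gives the bounds, and the threshold sets of Lemma 1 give the compact formulation. We have not revisited the further refinements in [6], namely $wAR^+$, the hierarchical relaxations and the cuts for overlapping segments.

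## References

[1] Gallego, G., G. Iyengar, R. Phillips, A. Dubey. 2004. Managing flexible products on a network. Tech. Rep. TR-2004-01, Columbia University.

[2] Gallego, G., R. Ratliff, S. Shebalov. 2015. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* **63**(1) 212–232.

[3] Goldschmidt, O., D. Nehme, G. Yu. 1994. Note: On the set-union knapsack problem. *Naval Research Logistics* **41**(6) 833–842.

[4] Karp, R. M. 1972. Reducibility among combinatorial problems. *Complexity of Computer Computations*. Plenum, New York, 85–103.

[5] Kunnumkal, S., P. Rusmevichientong, H. Topaloglu. 2009. Manuscript on MNL assortment optimization with product costs. Cited as reported in [8].

[6] Kunnumkal, S., K. Talluri. 2015. New compact formulations for choice network revenue management. Working paper, August 13, 2015.

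[7] Kunnumkal, S., K. Talluri. 2019. Choice network revenue management based on new tractable approximations. *Transportation Science*, doi:10.1287/trsc.2018.0867.

[8] Leitner, M., A. Lodi, R. Roberti, C. Sole. 2021. An exact method for (constrained) assortment optimization problems with product costs. arXiv:2109.03357.

[9] Liu, Q., G. J. van Ryzin. 2008. On the choice-based linear programming model for network revenue management. *Manufacturing and Service Operations Management* **10**(2) 288–310.

[10] Meissner, J., A. K. Strauss, K. T. Talluri. 2013. An enhanced concave program relaxation for choice network revenue management. *Production and Operations Management* **22**(1) 71–87.

[11] Peeters, R. 2003. The maximum edge biclique problem is NP-complete. *Discrete Applied Mathematics* **131** 651–654.

[12] Rusmevichientong, P., D. Shmoys, C. Tong, H. Topaloglu. 2014. Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management* **23**(11) 2023–2039.

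[13] Topaloglu, H. 2013. Joint stocking and product offer decisions under the multinomial logit model. *Production and Operations Management* **22** 1182–1199.

[14] Vossen, T. W. M., D. Zhang. 2015. Reductions of approximate linear programs for network revenue management. *Operations Research* **63**(6) 1352–1371.

[15] Zhang, D., D. Adelman. 2009. An approximate dynamic programming approach to network revenue management with customer choice. *Transportation Science* **43**(3) 381–394.
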